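# A Barrier for Parallel and Distributed Markov Chains: Dobrushin's Condition Is Not Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to sample from a Gibbs distribution on a network is to run a Markov chain whose steps take a few rounds of communication each. Fischer and Ghaffari [DISC'18] showed that one such chain, the *Local Glauber Dynamics*, samples colorings with $\alpha\Delta$ colors, $\alpha>2$, in $O(\log n)$ steps. Here $n$ is the number of nodes and $\Delta$ the maximum degree. They stated that the same bound holds for all Gibbs distributions satisfying Dobrushin's condition. We show that this extension is false, for their update rule and for every other constant-round rule.

Concretely, we construct pairwise models, with large spin sets and arbitrarily small total influence, on which every reversible one-round chain with the correct stationary distribution needs $\Omega(\sqrt n)$ steps. With $t$ rounds per step, the optimal worst-case mixing time of such chains is $n^{\Theta(1/t)}$, for all $t$ up to a small constant times $\log n/\log\log n$. If constraints of large arity are allowed, $5\Delta$ colors suffice to force $\Delta\log n/\operatorname{polylog}\Delta$ steps for reversible constant-round chains, when $n\ge\operatorname{poly}\Delta$. This nearly matches the $O(\Delta\log n)$ bound of *LubyGlauber* by Feng, Sun, and Yin [PODC'17]. The same construction gives a lower bound of $n^{\Omega(1)}$ steps for constant-round chains without reversibility.

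## 1 Introduction

Feng, Sun, and Yin [FSY17] initiated the study of sampling in the LOCAL model. Their algorithms, and many later ones, are Markov chains with a local update rule. We ask how fast such a chain can be.

**Markov Chain Monte Carlo Method:** The Glauber dynamics repeatedly resamples one variable conditioned on the others. The standard sufficient condition for its fast convergence is *Dobrushin's condition*, which asks that the total influence on each variable be bounded away from $1$. It guarantees mixing in $O(n\log n)$ steps, whatever the degree, the number of spins, and the form of the constraints.

**Parallel and Distributed Sampling:** The LubyGlauber chain [FSY17] resamples an independent set in each step. It keeps the full generality of Dobrushin's condition, but takes $O(\Delta\log n)$ steps. The LocalMetropolis chain [FSY17] lets adjacent nodes move simultaneously, and removes the factor $\Delta$ for colorings with enough colors. Fischer and Ghaffari [FG18], and independently Feng, Hayes, and Yin [FHY18], lowered the number of colors needed to $\alpha\Delta$ for any $\alpha>2$, which is Dobrushin's condition for colorings.

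**Local Markov Chains:** This suggests that the factor $\Delta$ can always be removed. Indeed, the abstract and Remark 1.2 of [FG18] state that the $O(\log n)$ bound extends to Markov random fields under Dobrushin's condition, and that the technique extends to local constraint satisfaction problems. The proof is deferred to a full version. Pemmaraju and Sobel [PS23] note its absence and write down the reversible chain that they take to be intended. We show that no choice of constant-round update rule makes the statement true. The theorem of [FG18] on colorings is not affected.

### 1.1 Our Results, and Related Work

A *$t$-round chain* is a Markov chain on configurations whose step is a $t$-round LOCAL algorithm. The nodes may know the whole instance, but they keep only their spins from one step to the next. All the chains above are reversible one-round chains. We write $\tau$ for the mixing time from a worst-case start. Formal definitions are in Section 1.3.

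**Theorem 1.1.** *Let $\Delta$ be sufficiently large, $t\ge1$, and $n\ge\Delta^{6t}$; for $t=1$, $n\ge\Delta^2$ suffices. There is a pairwise Gibbs distribution $\mu$ on an $n$-node graph of maximum degree at most $\Delta$, with total influence at most $2/\Delta$ and spins of $\Delta^{O(t^2)}$ bits, such that every reversible $t$-round chain with stationary distribution $\mu$ has*
$$\tau\ge\frac{\Delta}{32t}.$$

For $t=1$ and $\Delta=\lfloor\sqrt n\rfloor$, this gives $\Omega(\sqrt n)$ steps. For constant $t$ and $\Delta\approx\log^2 n$, it rules out $O(\log n)$ steps with spins of only $\operatorname{polylog}n$ bits. As a function of $n$, the bound is tight up to the constant in the exponent.

**Theorem 1.2.** *For every $t\ge1$, every $n$-node Gibbs distribution with total influence $\rho<1$ is stationary for a reversible $t$-round chain with $\tau=O\big(n^{4/t}\log n/(1-\rho)\big)$.*

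*Hence, there is a constant $c>0$ such that, for $1\le t\le c\log n/\log\log n$, the optimal mixing time of reversible $t$-round chains is $n^{\Theta(1/t)}$, in the worst case over pairwise Gibbs distributions with total influence at most $1/2$ and arbitrary finite spin sets.*

Theorem 1.1 uses many spins, reversibility, and an exactly correct stationary distribution. With constraints of larger arity, a few colors suffice, and we can also drop either of the other two assumptions.

**Theorem 1.3.** *There is a constant $c>0$ such that the following holds for sufficiently large $\Delta$, $5\Delta\le q\le\Delta^2$, $1\le t\le c\log\Delta/\log\log\Delta$, and $n\ge\Delta^{6t}$. On some $n$-node graph of maximum degree at most $\Delta$, one can add hard constraints to the proper $q$-coloring problem, with each node in $O(\log\Delta)$ of them, so that the uniform distribution $\mu$ over the solutions has total influence at most $4\Delta/q$ and:*

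*(a) Every $t$-round chain with stationary distribution $\mu$, reversible or not, has $\tau\ge\Delta/(\log\Delta)^{O(t)}$.*

*(b) Every reversible $t$-round chain with stationary distribution $\mu$ has $\tau\ge\Delta\log n/(\log\Delta)^{O(t)}$.*

*(c) If $\log n\ge\Delta^{6t}$, the bound in (b) holds for every reversible $t$-round chain whose stationary distribution is within total variation distance $1/2$ of $\mu$.*

Let $t$ be constant. Part (a) gives a lower bound of $n^{\Omega(1)}$ steps with spins of $O(\log n)$ bits. Part (b) shows that, under Dobrushin's condition alone, LubyGlauber is optimal among reversible chains up to a factor $\operatorname{polylog}\Delta$. Part (c) shows that reversible chains need $(\log n)^{1+\Omega(1)}$ steps even if a constant bias is allowed.

To our knowledge, the best previous lower bound under Dobrushin's condition was $\Omega(\log n)$ rounds [FSY17, GJL19]. That bound applies to all distributed samplers, and for them it is tight. Following work on Metropolis chains [FHY21], Liu and Yin [LY22] showed how to simulate a whole trajectory of the Glauber dynamics, and thus sample in $O(\log n)$ rounds under Dobrushin's condition. Their nodes store and revise an entire history. Our results show that such an algorithm cannot in general be replaced by a constant-round Markov chain on the configurations.

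**Remark 1.4.** For pairwise models, we do not settle the case of non-reversible chains, or that of $\operatorname{poly}\Delta$ many spins.

### 1.2 Our Lower Bound Technique, and Related Approaches

The lower bounds of [FSY17, GJL19] rest on correlations between distant nodes. Under Dobrushin's condition these decay exponentially, so that approach stops at $\log n$. Hayes and Sinclair [HS07] bound the mixing time of general reversible chains, but only of those that update one site per step.

We instead limit what a single step can do, using *round elimination* [Lin92, BFH+16, Bra19]. We borrow from [BFH+16] the idea of keeping the outputs that are likely given a smaller view. Round elimination has given bounds linear in $\Delta$ for maximal matching [BBH+21], and has been applied to networks known in advance [BBBO24]. In those works it shows that a solution cannot be found. For us, finding a solution is trivial, since the nodes can agree on one beforehand. We use round elimination to show that a valid output has *little randomness*.

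**Pairwise Models:** Each node is either blank or colored. Adjacent colors must be related by a very sparse relation without large bicliques, and the weights compensate for this sparsity. Such relations are a classical source of correlation that is costly to generate from common randomness [Wyn75, Muc98]. Coloring one more node is always easy. However, we show that $t$ rounds can give unpredictable colors to only an $O(t/\Delta)$ fraction of the nodes. So the number of colored nodes can only rise slowly. By reversibility it can only fall slowly, although almost all nodes are blank at equilibrium.

**Few Colors:** We add sparse constraints that no product set of logarithmic dimension can satisfy entirely. Eliminating a round creates violations. We account for them with payments along the edges, as in a discharging argument. It follows that all outputs of an error-free local algorithm lie in one small Hamming ball.

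### 1.3 Notation and Preliminaries

Throughout, $\log$ has base $2$. In the lower bounds, $\Delta$ is larger than a suitable absolute constant.

**Gibbs Distribution:** Given a graph on a node set $V$ and a finite set $Q$ of spins, a *constraint* is a nonnegative function of the spins on a clique. The Gibbs distribution $\mu$ on $Q^V$ is proportional to the product of the constraints. It is *pairwise* if each constraint involves at most two nodes. A configuration $x$ is *feasible* if $\mu(x)>0$.

Let $\mu_v^x$ be the distribution on $Q$ proportional to the product of the constraints containing $v$, with the other spins fixed as in $x$. As in [FSY17], we assume that it is defined for all $x\in Q^V$. The *influence* $\rho_{vu}$ is the maximum of $d_{\rm TV}(\mu_v^x,\mu_v^y)$ over all $x,y\in Q^V$ that differ only at $u$. The *total influence* is $\rho=\max_v\sum_u\rho_{vu}$, and Dobrushin's condition is $\rho<1$.

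**Markov Chain:** In each step of a $t$-round chain $P$ on $Q^V$, every node draws a fresh independent random *seed*. The new spin of $v$ is a function of the spins and seeds within distance $t$ of $v$. This function may depend arbitrarily on $v$ and on the instance. The chain is *reversible* with stationary distribution $\pi$ if $\pi(x)P(x,y)=\pi(y)P(y,x)$ for all $x,y$.

**Mixing Time:** We let $\tau$ be the least $T$ such that $d_{\rm TV}(P^T(x,\cdot),\pi)\le1/4$ for all $x$ with $\pi(x)>0$. The restriction of a $t$-round chain to a connected component is again a $t$-round chain. It inherits stationarity and reversibility, and its mixing time is no larger. So we may pad a lower bound instance with further components.

**Host Graph:** Let $k$ be the power of two with $\Delta/4<k\le\Delta/2$. By a theorem of Erdős and Sachs [ES63], there is a $k$-regular graph $H$ of girth at least $2t+2$ on $N\le k^{2t+2}$ vertices. For $t=1$ we take $H=K_{k,k}$.

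Both lower bounds use the line graph $G$ of $H$. We call the vertices of $H$ *hubs* and its edges *nodes*. The graph $G$ has degree $2k-2\le\Delta$ and
$$m=kN/2\le\Delta^{5t}$$
nodes. We have $m\ge k^2$, with equality for $t=1$.

Let $V_r(e)$ be the set of nodes within distance $r$ of $e$ in $G$, and let $V_{-1}(e)=\emptyset$. For $e=\{g,h\}$ and $0\le r\le t$, we define a partition
$$V_r(e)=V_{r-1}(e)\sqcup F_r(e,g)\sqcup F_r(e,h).$$
For $r=0$, put $e$ into either of the last two parts. For $r\ge1$, each node $e'$ at distance exactly $r$ from $e$ is the last edge of a path in $H$ that has $r+1$ edges and first edge $e$. Fix such a path. Put $e'$ into $F_r(e,h)$ if the path starts at $h$, and into $F_r(e,g)$ otherwise. Thus $F_r(e,h)$ is the part of the view of $e$ that is far from $h$.

**Lemma 1.5.** *If distinct nodes $e,f$ share the hub $h$ and $0\le r\le t$, then $F_r(e,h)\cap V_r(f)=\emptyset$.*

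*Proof.* This is clear for $r=0$. Otherwise, suppose $e'$ lies in both sets. Then $H$ has a path with $r+1$ edges that starts at $h$ with $e$ and ends with $e'$. It also has a path with at most $r+1$ edges from $f$ to $e'$. Their union is connected and has at most $2r+1$ edges, so it is a tree. Prepending $f$ to the first path gives a second path from $f$ to $e'$ in this tree, with $r+2$ edges, which is impossible. ∎

## 2 Lower Bound for Pairwise Models

In Section 2.1, we describe the model. In Section 2.2, we show that most colors produced by a local update come from short lists. In Section 2.3, we use this to bound the change in the number of colored nodes, which proves Theorem 1.1.

### 2.1 Description of the Model

The spins are $0$, called *blank*, and the *colors* $[q]$. The number $q\ge2^m$ will be fixed in Section 2.3. Let
$$\lambda=\Delta^{-2},\qquad s=5m^2,\qquad p=q^{-1/(2m^2)}.$$

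**Lemma 2.1.** *For each pair of adjacent nodes $e,f$, there is a relation $R_{ef}\subseteq[q]\times[q]$ of compatible colors such that:*

*(i) For every node $e$ and every assignment of colors to $j$ of its neighbors, the number of colors for $e$ compatible with all of them lies in $[qp^j/2,\,2qp^j]$.*

*(ii) No $R_{ef}$ contains a set $S\times S'$ with $|S|=|S'|=s$.*

*Proof.* Put each pair of colors into each relation independently with probability $p$. The number in (i) is binomial with mean $qp^j\ge\sqrt q$. By Chernoff's bound and a union bound, (i) fails with probability at most $2m(q+1)^m\exp(-\sqrt q/8)$. Property (ii) fails with probability at most $m^2q^{2s}p^{s^2}=m^2q^{-s/2}$. Since $q\ge2^m$ and $m$ is large, the sum is less than $1$. ∎

**Weights:** A blank node has weight $1$, and a colored node has weight $\lambda/q$. Two adjacent nodes contribute the factor $1$ if at least one is blank, $1/p$ if they have compatible colors, and $0$ otherwise. Let $\mu$ be the resulting pairwise Gibbs distribution. We write $|x|$ for the number of colored nodes in $x$.

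**Lemma 2.2.** *The total influence of $\mu$ is at most $2/\Delta$. Moreover, $\mu(x)\le q^{1/2-|x|}$ for all $x$, and $X\sim\mu$ satisfies*
$$\Pr[|X|=m]\ge(\lambda/4)^m,\qquad \Pr[|X|\ge m/2]\le4\lambda.$$

*Proof.* Fix all spins except that of $e$. The blank spin has weight $1$. By Lemma 2.1(i), the colors have total weight in $[\lambda/2,2\lambda]$. So $\mu_e^x(0)\ge1-2\lambda$ for all $x$. Hence every influence is at most $2\lambda$, and the total influence is at most $2\lambda\Delta=2/\Delta$. Also $\mathbb E|X|\le2\lambda m$, which gives the last bound.

Coloring the nodes of a set $S$ one at a time shows that the configurations whose colored set is $S$ have total weight in $[(\lambda/2)^{|S|},(2\lambda)^{|S|}]$. So the normalizing constant lies in $[1,2^m]$. This gives the bound on $\Pr[|X|=m]$, and also $\mu(x)\le q^{-|x|}p^{-m^2}=q^{1/2-|x|}$. ∎

### 2.2 Properties of Local Updates

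Two independent and well-spread colors are rarely compatible. This is a weighted form of the Kővári–Sós–Turán argument [KST54].

**Lemma 2.3.** *Let $\ell\ge1$, and let $\nu,\nu':[q]\to[0,\alpha]$ each have sum at most $\ell$. Then, for all adjacent $e,f$,*
$$\sum_{(c,c')\in R_{ef}}\nu(c)\nu'(c')\le\ell^2(s^2\alpha)^{1/s^2}.$$

*Proof.* Write the sum as $\ell^2\xi$. Draw $c_1,\dots,c_s$ from $\nu/\ell$ and $c'_1,\dots,c'_s$ from $\nu'/\ell$, all independently. Any missing mass goes to a dummy symbol that is compatible with nothing. By two applications of Jensen's inequality, all $s^2$ pairs $(c_i,c'_j)$ are compatible with probability at least $\xi^{s^2}$. By Lemma 2.1(ii), this event requires a repeated color on one side. That has probability at most $2\binom s2\alpha\le s^2\alpha$. ∎

The next lemma is the main step. Its point is that the list size does not depend on $q$.

**Lemma 2.4.** *Let $0<\beta<1$ and $\ell=(m/\beta)^{(5s^2)^{t+1}}$. Let $X$ be an almost surely feasible random configuration in which each $X_e$ is a function of the seeds in $V_t(e)$. There are fixed lists $L_e\subseteq[q]$ of size at most $\ell$ such that, with probability at least $1-2(t+1)\beta$, at most $(t+1)N$ nodes $e$ have $X_e\notin L_e\cup\{0\}$.*

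*Proof.* For $r=t,t-1,\dots,-1$, we construct lists $L_e^r$ of size at most $\ell_r$ that depend only on the seeds in $V_r(e)$. We start with $L_e^t=\{X_e\}\setminus\{0\}$ and $\ell_t=1$. Call $e$ *lost at level $r$* if $X_e\in L_e^r\setminus L_e^{r-1}$. We show that, for each $r\ge0$, at most $N$ nodes are lost with probability at least $1-2\beta$. The lemma then follows with $L_e=L_e^{-1}$.

Given the lists at level $r\ge0$, set
$$\alpha=\frac1{s^2}\left(\frac{\beta}{m^2\ell_r^2}\right)^{s^2},\qquad \alpha'=\frac{\alpha\beta}{m\ell_r}.$$

*Predictions at the hubs.* For $h\in e$, define
$$\nu_{e,h}(c)=\Pr\big[c\in L_e^r\mid\text{seeds outside }F_r(e,h)\big],\qquad K_{e,h}=\{c:\nu_{e,h}(c)\ge\alpha\}.$$
Both depend only on the seeds in $V_r(e)\setminus F_r(e,h)$. As $\sum_c\nu_{e,h}(c)\le\ell_r$, we have $|K_{e,h}|\le\ell_r/\alpha$.

Let $e\ne f$ share the hub $h$, and condition on all seeds outside $F_r(e,h)\cup F_r(f,h)$. By Lemma 1.5, this fixes $\nu_{e,h}$ and $\nu_{f,h}$, and makes $L_e^r$ and $L_f^r$ independent with these inclusion probabilities. Apply Lemma 2.3 to the parts of $\nu_{e,h}$ and $\nu_{f,h}$ outside $K_{e,h}$ and $K_{f,h}$. It shows that $L_e^r\setminus K_{e,h}$ and $L_f^r\setminus K_{f,h}$ contain a compatible pair with probability at most
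$$\ell_r^2(s^2\alpha)^{1/s^2}=\beta/m^2.$$
There are at most $m^2$ pairs $e,f$, and $X$ is feasible. So, with probability at least $1-\beta$,
$$\text{each hub }h\text{ has at most one node }e\ni h\text{ with }X_e\in L_e^r\setminus K_{e,h}.\tag{1}$$

*Predictions at the nodes.* For each node $e$, name its hubs $g$ and $h$ in a fixed way, and let
$$L_e^{r-1}=\big\{c:\Pr[c\in K_{e,g}\mid\text{seeds in }V_{r-1}(e)]\ge\alpha'\big\}.$$
This list has size at most $\ell_{r-1}:=\ell_r/(\alpha\alpha')$.

Given the seeds in $V_{r-1}(e)$, the set $K_{e,g}$ depends only on the seeds in $F_r(e,h)$, and $K_{e,h}$ only on those in $F_r(e,g)$. So the two sets are conditionally independent. The expected number of colors in $(K_{e,g}\cap K_{e,h})\setminus L_e^{r-1}$ is therefore at most $\alpha'\ell_r/\alpha=\beta/m$. With probability at least $1-\beta$,
$$K_{e,g}\cap K_{e,h}\subseteq L_e^{r-1}\quad\text{for every node }e=\{g,h\}.\tag{2}$$

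If (1) and (2) hold, each lost node is the exception in (1) at one of its two hubs. So at most $N$ nodes are lost.

*List sizes.* Let $y=m\ell_r/\beta\ge m$. Then $1/\alpha\le s^2y^{2s^2}$, and
$$m\ell_{r-1}/\beta=y^2/\alpha^2\le s^4y^{4s^2+2}\le y^{5s^2}.$$
After $t+1$ levels, this gives $\ell_{-1}\le\ell$. ∎

### 2.3 Bounding the Change in the Number of Colored Nodes

Let $D=(t+1)N$ and $\beta=(\lambda/4)^m/(4m)$. Take $\ell$ from Lemma 2.4, and set
$$q=\Big\lceil\big(m(8\ell)^m/\beta\big)^2\Big\rceil.$$
Then $q\ge2^m$ and $\log q=m^{O(t)}=\Delta^{O(t^2)}$.

**Lemma 2.5.** *Let $P$ be a $t$-round chain with stationary distribution $\mu$. If $Y\sim\mu$ and $X\sim P(Y,\cdot)$, then*
$$\Pr\big[|X|>|Y|+D\big]\le(2t+3)\beta.$$

*Proof.* By stationarity, a step from a feasible $y$ almost surely ends in a feasible configuration. So Lemma 2.4 provides lists $L_e(y)$. Say that $y$ *predicts* $x$ if $x_e\in L_e(y)\cup\{0\}$ for all but at most $D$ nodes. Then $Y$ predicts $X$ with probability at least $1-2(t+1)\beta$.

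For $D<j\le m$, let $A_j$ be the set of all $x$ with $|x|=j$ that are predicted by some feasible $y$ with $|y|\le j-D-1$. There are at most $2^mq^{j-D-1}$ such $y$. Each of them predicts at most $2^m(\ell+1)^mq^D$ configurations. So $|A_j|\le(8\ell)^mq^{j-1}$, and Lemma 2.2 gives
$$\mu(A_j)\le(8\ell)^mq^{-1/2}\le\beta/m.$$
If $Y$ predicts $X$ and $|X|>|Y|+D$, then $X\in\bigcup_jA_j$. Since $X\sim\mu$, this has probability at most $\beta$. ∎

**Wrap-Up:** Now let $P$ be reversible. Then $(Y,X)$ and $(X,Y)$ have the same distribution. So Lemma 2.5 also bounds the probability that the number of colored nodes *drops* by more than $D$.

Let $T=\lfloor m/(2D)\rfloor$, and run the chain from $X^{(0)}\sim\mu$. Since $m/(2D)=k/(4t+4)$, we have $T(2t+3)\le m$. To get from $m$ colored nodes to fewer than $m/2$ in $T$ steps, some step must drop by more than $D$. By Lemma 2.2,
$$\Pr\Big[|X^{(T)}|<m/2\;\Big|\;|X^{(0)}|=m\Big]\le\frac{T(2t+3)\beta}{(\lambda/4)^m}\le\frac14.$$
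So, from some feasible start, the event $|X^{(T)}|\ge m/2$ has probability at least $3/4$. Under $\mu$, it has probability at most $4\lambda<1/4$. Hence
$$\tau\ge T+1>\frac{k}{4(t+1)}\ge\frac{\Delta}{32t}.$$
Adding $n-m$ isolated nodes completes the proof of Theorem 1.1. ∎

## 3 A Matching Markov Chain

To prove Theorem 1.2, we replace the independent set in LubyGlauber by one phase of the Linial–Saks decomposition [LS93], whose short analysis we recall.

**Marking:** For $t\ge2$, let $R=\lfloor(t+1)/3\rfloor\ge t/4$ and $\theta=n^{-1/R}$. Each node $u$ draws a radius $r_u\in\{0,\dots,R\}$ with $\Pr[r_u\ge j]=\theta^j$. Each node $v$ selects the first node $u$, in a fixed order, with $r_u\ge\operatorname{dist}(u,v)$. It marks itself if this inequality is strict.

Given that $v$ selects a particular node at distance less than $R$, it is marked with probability $\theta$. With probability $(1-1/n)^n\ge1/4$, no radius equals $R$. So $v$ is marked with probability at least $\gamma:=n^{-4/t}/4$.

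Adjacent marked nodes select the same node, since the node selected by each is a candidate for the other. So any two nodes in a connected component of marked nodes are at distance at most $2R-2$.

For $t=1$, we instead mark the local minima of independent uniform labels. They form an independent set, and each node is marked with probability at least $1/n\ge\gamma$.

**Update:** Order the marked nodes by fresh independent uniform labels. In this order, resample each marked node $v$ from $\mu_v^x$, where $x$ is the configuration at that moment. Different components do not interact. For $t\ge2$, a node can thus compute its new spin from the spins and seeds within distance $3R-1\le t$. For $t=1$, distance $1$ suffices.

Each resampling is reversible with respect to $\mu$, and each order is as likely as its reverse. So the chain is reversible with stationary distribution $\mu$.

**Mixing Time:** We use the standard coupling, as in [FSY17]. Two copies of the chain use the same marks and order, and each resampling is coupled optimally. Note that
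$$d_{\rm TV}(\mu_v^x,\mu_v^y)\le\sum_u\rho_{vu}\mathbf 1[x_u\ne y_u].$$
Suppose that each node disagrees with probability at most $d$, and condition on the marks and the order. Resampling $v$ brings its disagreement probability to at most $\rho d$ and leaves the others unchanged. So after one step, each node disagrees with probability at most $(1-(1-\rho)\gamma)d$. This gives $\tau=O\big(\log n/((1-\rho)\gamma)\big)$, as claimed.

**Wrap-Up:** Let $t\le c\log n/\log\log n$ for a small constant $c$. For $\rho\le1/2$, the upper bound is $n^{O(1/t)}$. For the lower bound, take $\Delta=\lfloor n^{1/(6t)}\rfloor$, which is at least $(32t)^2$. Theorem 1.1 gives $\tau\ge\sqrt\Delta=n^{\Omega(1/t)}$. ∎

## 4 Lower Bound with Few Colors

We now prove Theorem 1.3. The spins are the colors $[q]$, where $5\Delta\le q\le\Delta^2$. Let
$$b=\lceil5\log q\rceil,\qquad B=2b\log k,\qquad \delta=\frac{2(9B)^{t+1}}{k}.$$
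Then $\delta=(\log\Delta)^{O(t)}/\Delta$. If $c$ is small enough, $1/k\le\delta\le1/12$. Until the end of Section 4.3, we work on a single copy of $G$.

### 4.1 Description of the Constraints

A *hybrid* of two words $y,y'$ is a word that agrees with $y$ or with $y'$ in each coordinate.

**Lemma 4.1.** *For every $j\le k$, there is a set $C_j\subseteq[q]^j$ such that:*

*(i) No two words of $C_j$ differ in exactly one coordinate.*

*(ii) Any two words of $[q]^j$ that differ in at least $b$ coordinates have a hybrid in $C_j$.*

*Proof.* For $j<b$, take $C_j=\emptyset$. Otherwise, give the words independent uniform labels from $[0,1]$. Keep a word if its label is smaller than those of all words at Hamming distance $1$. This ensures (i), and each word is kept with probability at least $q^{-2}$.

The hybrids of a pair as in (ii) contain a $b$-dimensional cube. Greedily choose in it at least $2^b/b^2$ words at pairwise distance at least $3$. These words are kept independently, so all are discarded with probability at most $\exp(-q^3/b^2)$. There are at most $q^{2j}\le\exp(q^2)$ pairs, and $q>b^2$. A union bound proves (ii). ∎

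**Constraints:** Number the nodes at each hub by $1,\dots,k$. A *block* is a set of nodes at one hub whose numbers form a dyadic interval $\{a2^i+1,\dots,(a+1)2^i\}$. A coloring $x$ *violates* the block $I$ if $x_I\in C_{|I|}$. A *solution* is a proper coloring of $G$ that violates no block. Let $\mu$ be the uniform distribution over the solutions.

**Total Influence:** Blocks of size $1$ are never violated, and each node lies in $2\log k$ larger blocks. By Lemma 4.1(i), a block excludes at most one color for a node once the other colors are fixed, just as a neighbor does. So every node always has at least $q-\Delta-2\log k\ge3q/4$ available colors. In particular, greedy coloring yields at least $(3q/4)^m$ solutions.

If $e$ and $f$ share $\kappa$ constraints, recoloring $f$ adds at most $\kappa$ available colors for $e$ and removes at most $\kappa$. So $\rho_{ef}\le\kappa/(3q/4)$. The sum of $\kappa$ over all $f$ is at most
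$$2k+2\sum_{i=1}^{\log k}2^i\le3\Delta.$$
Hence the total influence is at most $4\Delta/q$.

**Defect:** For a coloring $y$ of the nodes at a hub $h$, let $\operatorname{def}_h(y)$ be the largest number of pairwise disjoint violated blocks at $h$. Changing one color changes the defect by at most $1$.

**Lemma 4.2.** *If two colorings of the nodes at $h$ differ in $j$ nodes, they have a hybrid of defect at least $j/B-1$.*

*Proof.* We may assume $j\ge b$. Call a block at $h$ *heavy* if it contains at least $b$ differing nodes. Let $u$ be the number of inclusion-minimal heavy blocks. There are at most $u\log k$ heavy blocks, and every differing node lies in a non-heavy half of a heavy block. So $j\le2bu\log k=uB$. The minimal heavy blocks are disjoint, so by Lemma 4.1(ii) a single hybrid violates all of them. ∎

### 4.2 Properties of Local Updates

Give each node $e$ an input bit $z_e$. An *$(r,w)$-scheme* assigns to each node $e=\{g,h\}$ a color $x_e(z)$ and two real *payments* $\phi_{e,g}(z)$ and $\phi_{e,h}(z)$. These three values depend only on the bits in $V_r(e)$. For all inputs $z$, all nodes, and all hubs, we require
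$$\phi_{e,g}+\phi_{e,h}\le0,\qquad \operatorname{def}_h(x)\le w+\sum_{e\ni h}\phi_{e,h}.$$
So a hub can exceed the defect $w$ only at the expense of its neighbors. A $t$-round rule that always outputs a solution is a $(t,0)$-scheme with zero payments.

**Lemma 4.3.** *Let $0\le r\le t$ and $w\ge0$. For every $(r,w)$-scheme $(x,\phi)$, there is an $(r-1,\,8B(w+1))$-scheme $(x',\phi')$ such that, for every $z$, the colorings $x(z)$ and $x'(z)$ differ in at most $4B(w+1)N$ nodes.*

*Proof.* Let $\eta=1/(2B)$. Given $z$ and $h\in e$, consider all ways to reset the bits in $F_r(e,h)$. Let $\underline\phi_{e,h}$ be the least resulting value of $\phi_{e,h}$. Let $y_{e,h}$ be the color of $e$ under the lexicographically first setting that attains it.

Call $e$ *ambiguous at $h$* if some setting gives a color other than $y_{e,h}$ and a payment $\phi_{e,h}\le\underline\phi_{e,h}+\eta$. Set
$$d_{e,h}=\underline\phi_{e,h}-\tfrac\eta2\,\mathbf 1[e\text{ is ambiguous at }h].$$
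Both $y_{e,h}$ and $d_{e,h}$ depend only on the bits in $V_r(e)\setminus F_r(e,h)$.

*At a hub.* By Lemma 1.5, the sets $F_r(e,h)$ for $e\ni h$ can be reset independently, each without affecting the colors and payments of the other nodes at $h$. Choosing the minimizing settings shows that $y_h=(y_{e,h})_{e\ni h}$ satisfies
$$\operatorname{def}_h(y_h)\le w+\sum_{e\ni h}\underline\phi_{e,h}.$$
Suppose that $j$ nodes are ambiguous at $h$. Every hybrid of $y_h$ with their alternative colors can be realized with at most $\eta j$ additional payment. So Lemma 4.2 gives
$$2\eta j-1\le w+\sum_{e\ni h}\underline\phi_{e,h}+\eta j.$$
Averaging the two inequalities yields
$$\tfrac12\operatorname{def}_h(y_h)\le w+1+\sum_{e\ni h}d_{e,h}.\tag{3}$$

*At a node.* For $e=\{g,h\}$, define the *slack* $\sigma_e=-d_{e,g}-d_{e,h}$. Then
$$\sigma_e\ge(\phi_{e,g}-d_{e,g})+(\phi_{e,h}-d_{e,h}),$$
and both terms are nonnegative. If $x_e\ne y_{e,h}$, then $e$ is ambiguous at $h$ or $\phi_{e,h}>\underline\phi_{e,h}+\eta$. In both cases, the second term is at least $\eta/2$. The same holds for $g$. Hence
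$$\sigma_e<\eta/2\quad\Longrightarrow\quad x_e=y_{e,g}=y_{e,h}.\tag{4}$$

*The new colors.* Fix the bits in $V_{r-1}(e)$. Write $a$ for the bits in $F_r(e,g)$, which then determine $y_{e,h}$ and $d_{e,h}$. Write $a'$ for the bits in $F_r(e,h)$, which determine $y_{e,g}$ and $d_{e,g}$. Let $a_*$ maximize $d_{e,h}$, let $a'_*$ maximize $d_{e,g}$, and set $x'_e=x_e(a_*,a'_*)$.

If the slack is below $\eta/2$ at $(a,a')$, then it is also below $\eta/2$ at $(a,a'_*)$ and at $(a_*,a'_*)$. Applying (4) to these three pairs gives
$$\sigma_e<\eta/2\quad\Longrightarrow\quad x_e=y_{e,g}=y_{e,h}=x'_e.\tag{5}$$

*The new payments.* Set
$$\phi'_{e,h}=\max_a\big(8B\,d_{e,h}(a)+\mathbf 1[y_{e,h}(a)\ne x'_e]\big),$$
and define $\phi'_{e,g}$ symmetrically. Like $x'_e$, these depend only on the bits in $V_{r-1}(e)$. Their sum is
$$\max_{a,a'}\big(-8B\sigma_e+\mathbf 1[y_{e,g}\ne x'_e]+\mathbf 1[y_{e,h}\ne x'_e]\big).$$
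This is at most $0$. Indeed, $\sigma_e\ge0$, and by (5) either both indicators vanish or $8B\sigma_e\ge2$.

Since $\operatorname{def}_h(y_h)\le8B\cdot\frac12\operatorname{def}_h(y_h)$, inequality (3) gives
$$\operatorname{def}_h(x')\le\operatorname{def}_h(y_h)+\sum_{e\ni h}\mathbf 1[y_{e,h}\ne x'_e]\le8B(w+1)+\sum_{e\ni h}\phi'_{e,h}.$$
So $(x',\phi')$ is a scheme with the claimed parameters.

*The distance.* Summing (3) over all hubs gives $\sum_e\sigma_e\le(w+1)N$. By (5), each node with $x_e\ne x'_e$ has slack at least $\eta/2=1/(4B)$. So there are at most $4B(w+1)N$ such nodes. ∎

**Lemma 4.4.** *Let $X$ be a random coloring in which each $X_e$ is a function of the seeds in $V_t(e)$, and let $X'$ be an independent copy. Then*
$$\Pr[X\text{ and }X'\text{ differ in more than }\delta m\text{ nodes}]\le2^m\Pr[X\text{ is not a solution}].$$

*Proof.* Let $(U_e^0)$ and $(U_e^1)$ be the seeds of $X$ and $X'$. For a bit vector $z$, let $x(z)$ be the output on the seeds $(U_e^{z_e})$. Each $x(z)$ is distributed as $X$. So, except with the probability on the right-hand side, all $2^m$ colorings $x(z)$ are solutions. In that case they form a $(t,0)$-scheme.

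Apply Lemma 4.3 a total of $t+1$ times. After $i$ applications, $w+1\le(9B)^i$. The final coloring does not depend on $z$, and its distance to each $x(z)$ is at most
$$\sum_{i=0}^t4B(9B)^iN\le\tfrac12(9B)^{t+1}N=\tfrac12\delta m.$$
Both $X$ and $X'$ are among the colorings $x(z)$. ∎

### 4.3 Bounding the Mixing Time

**Arbitrary Chains:** Let $P$ be a $t$-round chain with stationary distribution $\mu$, and let $x$ be a solution. By stationarity, $P(x,\cdot)$ is supported on solutions. By Lemma 4.4, its support has Hamming diameter at most $\delta m$, and hence size at most $(3q/\delta)^{\delta m}\le q^{2\delta m}$.

So at most $q^{2\delta m\tau}$ solutions can be reached in $\tau$ steps. Mixing requires reaching at least $\frac34(3q/4)^m\ge q^{m/2}$ of them. Therefore
$$\tau\ge\frac1{4\delta}.\tag{6}$$

**Reversible Chains:** For reversible chains, we can also bound the rate of convergence, by a spectral argument like the one in [HS07].

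**Lemma 4.5.** *Let $P$ be a reversible $t$-round chain on $G$ with stationary distribution $\pi$, where $d_{\rm TV}(\pi,\mu)\le4^{-m}$. For every $T$, there is a state $x$ with $\pi(x)>0$ and*
$$d_{\rm TV}(P^T(x,\cdot),\pi)^2\ge\tfrac3{16}\exp(-12\delta T).$$

*Proof.* Draw $Y\sim\pi$, and draw $X,X'$ independently from $P(Y,\cdot)$. By reversibility, $(X,Y,X')$ is a stationary trajectory. Apply Lemma 4.4 given $Y$. It shows that the expected fraction of nodes where $X$ and $X'$ differ is at most $\delta+2^m4^{-m}\le2\delta$. Fix a node $e$ with $\Pr[X_e\ne X'_e]\le2\delta$.

At least $3q/4$ colors are always available for $e$. So the event $\{x_e\le q/2\}$ has probability in $[0.3,0.7]$ under $\mu$, and in $[1/4,3/4]$ under $\pi$. Let $\psi$ be its indicator minus its mean under $\pi$. In $L^2(\pi)$, we have $\|\psi\|^2\ge3/16$ and
$$\langle\psi,P^2\psi\rangle=\|\psi\|^2-\tfrac12\mathbb E\big[(\psi(X)-\psi(X'))^2\big]\ge\|\psi\|^2-\delta\ge(1-6\delta)\|\psi\|^2.$$
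The operator $P^2$ is self-adjoint and positive semidefinite. Jensen's inequality over its spectrum gives
$$\|P^T\psi\|^2=\langle\psi,P^{2T}\psi\rangle\ge(1-6\delta)^T\|\psi\|^2\ge\tfrac3{16}\exp(-12\delta T).$$
Finally, $|P^T\psi(x)|\le d_{\rm TV}(P^T(x,\cdot),\pi)$ for every $x$. ∎

We also need a standard fact about product distributions:
$$d_{\rm TV}\Big(\bigotimes_i\nu_i,\bigotimes_i\nu'_i\Big)\le\frac12\quad\Longrightarrow\quad\sum_id_{\rm TV}(\nu_i,\nu'_i)^2\le2.\tag{7}$$
To see this, note that the affinity $\sum_x\sqrt{\nu(x)\nu'(x)}$ is multiplicative over products and lies between $1-d_{\rm TV}(\nu,\nu')$ and $\exp(-d_{\rm TV}(\nu,\nu')^2/2)$.

**Wrap-Up:** The instance for Theorem 1.3 consists of $M=\lfloor n/m\rfloor\ge n^{1/6}/2$ disjoint copies of $G$ with the constraints above, together with $n-Mm$ isolated nodes. Part (a) follows from (6).

For (b) and (c), let $P$ be a reversible $t$-round chain with stationary distribution $\pi$. We may assume that $\tau$ is finite. Then $P^T(x,\cdot)$ converges to $\pi$ whenever $\pi(x)>0$. The components evolve independently, so $\pi$ is a product over the components. Let $\pi_i$ be its marginal on the $i$-th copy.

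In (b), every $\pi_i$ equals $\mu$. In (c), by (7), at least half of the copies have $d_{\rm TV}(\pi_i,\mu)\le2/\sqrt M$. This is at most $4^{-m}$, because $\log n\ge\Delta^{6t}\ge\Delta m$. In both cases, Lemma 4.5 applies to at least $M/2$ copies.

Start each of these copies in the state that the lemma gives for $T=\tau$. Start the other components in any states of positive stationary probability. After $\tau$ steps, the chain is within distance $1/4$ of $\pi$. So (7) implies
$$\frac M2\cdot\frac3{16}\exp(-12\delta\tau)\le2.$$
Hence
$$\tau\ge\frac{\ln(3M/64)}{12\delta}\ge\frac{\Delta\log n}{(\log\Delta)^{O(t)}},$$
which completes the proof of Theorem 1.3. ∎
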